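\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tr}{\mathrm{tr}}

\title{Ternary and beyond: The smallest linear descriptions of bounded integer positive semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least number $\rho_k(n)$ of linear inequalities that characterize positive semidefiniteness among the symmetric $n\times n$ matrices with entries in $\{0,\pm1,\ldots,\pm k\}$. For the ternary case $k=1$, de Meijer, Piccialli, Sotirov and Sudoso recently gave a characterization by $\Theta(n^3)$ triangle and pair inequalities. We replace it by one of asymptotically minimum size, and we determine the growth of $\rho_k(n)$ for every $k$.

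For ternary matrices we prove $\rho_1(n)=\frac32n^2-\Theta(n^{3/2})$, where the upper bound comes from an explicit system. For entries in $\{0,\pm1,\pm2\}$ we prove $\rho_2(n)=\Theta(n^9)$. For every $k\geq3$ and large $n$ we prove $\rho_k(n)=n^{\Theta(k^2n)}$, with absolute implied constants. In particular, a characterization of polynomial size exists if and only if $k\leq2$.
\end{abstract}

\section{Introduction}
Integer semidefinite programming deals with matrix variables that are both integer and positive semidefinite (PSD). When the entries come from a very small set, the PSD constraint can be traded for a short list of linear inequalities. This is classical for $\{\pm1\}$-matrices, see~\cite{DL}, and Letchford and S{\o}rensen~\cite{LS} showed it for $\{0,1\}$-matrices. In their work on ternary quadratic problems, de Meijer, Piccialli, Sotirov and Sudoso~\cite{MPSS} proved that a symmetric $\{0,\pm1\}$-matrix is PSD exactly when it satisfies $4\binom n3$ triangle inequalities and $2n(n-1)$ pair inequalities. Their proof uses a rank-one decomposition from~\cite{MS}. D\"ur and Sotirov~\cite{DS} have since extended several properties of binary and ternary PSD matrices to rescaled versions, and they point out that few results are available for general integer PSD matrices. In this paper we ask how many inequalities are really needed in the ternary case, and what happens for larger entries.

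Jeroslow~\cite{Jer} studied the number of inequalities needed to separate a set of binary vectors from the rest of the cube. Kaibel and Weltge~\cite{KW} introduced the analogous quantity for subsets of $\Z^d$, the relaxation complexity, together with the hiding set method for bounding it from below. For the related clique partitioning problem, many triangle inequalities can be dropped without changing the optimal solutions, see e.g.,~\cite{Suk}. Such reductions depend on the objective, whereas we require an exact description of the feasible set.

Relevant results also appear in spectral graph theory. Vijayakumar~\cite{Vij} proved that a signed graph with smallest eigenvalue below $-2$ has an induced subgraph on at most ten vertices with the same property. A matrix version due to Koolen, Yang and Yang~\cite{KYY} implies that $O(n^{10})$ inequalities suffice for entries in $\{0,\pm1,\pm2\}$. Jiang and Polyanskii~\cite{JP} determined the thresholds for which such a finite test exists, and these include no integer below $-2$. This rules out descriptions by inequalities of bounded support for larger entries, but it says nothing about dense inequalities. We are not aware of earlier lower bounds on the number of inequalities in any of these cases.

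\subsection*{Main results and outline}
Let $\rho_k(n)$ be the least number of linear inequalities that characterize the PSD matrices among the symmetric $n\times n$ matrices with entries in $\{0,\pm1,\ldots,\pm k\}$. The results above give $\rho_1(n)=O(n^3)$ and $\rho_2(n)=O(n^{10})$. We prove that
\[
\rho_1(n)=\tfrac32n^2-\Theta(n^{3/2}),\qquad \rho_2(n)=\Theta(n^9),\qquad \rho_k(n)=n^{\Theta(k^2n)}\quad(k\geq3).
\]
Thus the size of the characterization in~\cite{MPSS} can be reduced by a factor of order $n$, and our replacement is optimal in its leading term and in the order of its second term. Polynomial size remains possible for $k=2$, with optimal exponent nine. From $k=3$ on, even $2^{O(n)}$ inequalities are too few.

The lower bounds allow arbitrary real coefficients. Our systems for $k\leq2$ have integer coefficients with $O(n)$ bits. They are designed to be small, and we make no claim about the strength of their continuous relaxations.

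Section~\ref{sec:char} states the main theorem and two tools. Ternary matrices are treated in Section~\ref{sec:one}, the case $k=2$ in Section~\ref{sec:two}, and all larger $k$ in Section~\ref{sec:three}.

\subsection*{Notation}
Let $[n]:=\{1,\ldots,n\}$. The identity matrix is $\I$, the unit vectors are $\e_i$, the Euclidean norm is $\|\cdot\|$, and $\langle C,X\rangle:=\tr(CX)$ for symmetric $C$ and $X$. We write $\B_n^k$ for the set of symmetric matrices in $\{0,\pm1,\ldots,\pm k\}^{n\times n}$, and $\PS_n^k:=\{X\in\B_n^k: X\succeq\zero\}$. A quadratic form $x^\top Xx$ is identified with its symmetric matrix $X$, and it is called \emph{$k$-bounded} if $X\in\B_n^k$ for some $n$. An inequality is \emph{valid} if it holds on $\PS_n^k$. The symbol $o(1)$ refers to $n\to\infty$ with $k$ fixed.

\section{Characterizations of PSD $\{0,\pm1,\ldots,\pm k\}$-matrices}\label{sec:char}
In this section we recall the two closest known results, formulate the main theorem, and prepare one tool for lower bounds and one for upper bounds.

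\begin{proposition}[\cite{MPSS}]\label{prop:source}
Let $n\geq3$. A matrix $X\in\B_n^1$ is PSD if and only if
\begin{align*}
sX_{ij}+tX_{il}+stX_{jl}&\geq-1&&\text{for all } i<j<l \text{ and } s,t\in\{\pm1\},\\
X_{ii}\pm X_{ij}&\geq0&&\text{for all } i\neq j.
\end{align*}
\end{proposition}

The next result is \cite[Theorem 4.2]{KYY}, with the diagonal shifted by $2$.

\begin{proposition}[\cite{KYY}]\label{prop:ten}
A symmetric integer matrix with diagonal entries in $\{1,2\}$ that is not PSD has a principal submatrix of order at most $10$ that is not PSD.
\end{proposition}

A system of linear inequalities in the entries of $X$ \emph{describes} $\PS_n^k$ if its set of solutions in $\B_n^k$ equals $\PS_n^k$. Thus $\rho_k(n)$ is the minimum size of such a system. It is nondecreasing in $k$ and in $n$, since a system can be restricted to matrices with smaller entries or with a zero last row and column. Our main result is the following.

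\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For all sufficiently large $n$ we have $\frac32n^2-4n^{3/2}\leq\rho_1(n)\leq\frac32n^2-\frac13n^{3/2}$.
\item[(ii)] For all $n\geq10$ we have $\lfloor n/10\rfloor^9\leq\rho_2(n)\leq2\cdot5^{45}\binom n9$.
\item[(iii)] There is an absolute constant $c>0$ such that $n^{ck^2n}\leq\rho_k(n)\leq n^{5k^2n}$ for all $k\geq3$ and all $n\geq n_0(k)$.
\end{enumerate}
\end{theorem}

\begin{remark}
As in Proposition~\ref{prop:source}, the range of the entries is taken as given. Adding the $n(n+1)$ bounds on the entries excludes all other integer matrices. Hence the relaxation complexity of $\PS_n^k$ is $\Theta(n^2)$, $\Theta(n^9)$ and $n^{\Theta(k^2n)}$ in the three cases.
\end{remark}

The lower bounds in (ii) and (iii) use the following form of the hiding set bound.

\begin{lemma}[\cite{KW}]\label{lem:hiding}
Let $X_\omega\in\B_n^k\setminus\PS_n^k$ for $\omega\in\Omega$. If $X_\omega+X_\eta$ is a sum of two matrices from $\PS_n^k$ whenever $\omega\neq\eta$, then $\rho_k(n)\geq|\Omega|$.
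\end{lemma}
\begin{proof}
A valid inequality holds at $\frac12(X_\omega+X_\eta)$ for $\omega\neq\eta$, so it cuts off $X_\omega$ for at most one~$\omega$.
\end{proof}

For $v\in\Z^n\setminus\{\zero\}$, put $\beta:=k\|v\|_1+1$ and $w:=(1,\beta,\ldots,\beta^{n-1})^\top$. The two \emph{kernel inequalities} of $v$ are
\begin{equation}\label{eq:kernel}
\beta^n\,v^\top Xv\pm w^\top Xv\geq0.
\end{equation}
They are relatives of the non-standard split inequalities $v^\top X(v+\e_j)\geq0$ of Buchheim and Traversi~\cite{BT}, with all indices $j$ aggregated by the usual positional weights.

\begin{lemma}\label{lem:kernel}
A matrix $X\in\B_n^k$ satisfies both inequalities~\eqref{eq:kernel} if and only if $v^\top Xv>0$ or $Xv=\zero$. In particular, they are valid.
\end{lemma}
\begin{proof}
The entries of $Xv$ are integers of absolute value less than $\beta$, so $|w^\top Xv|<\beta^n$. Hence~\eqref{eq:kernel} holds if the integer $v^\top Xv$ is positive, and fails if it is negative. If $v^\top Xv=0$, then~\eqref{eq:kernel} says that $w^\top Xv=0$. This forces $Xv=\zero$, since a first nonzero entry of $Xv$ would be divisible by $\beta$. Finally, $v^\top Xv=0$ implies $Xv=\zero$ when $X\succeq\zero$.
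\end{proof}

\section{Ternary matrices}\label{sec:one}
In this section we prove Theorem~\ref{thm:main}(i). We give the new system first, and then show that little room is left to shrink it.

\subsection{A characterization of quadratic size}
Let $H$ be any graph on $[n]$ without cycles of length three or four. Set $\mu_{ijl}:=4n$ if $l$ is a common neighbor of $i$ and $j$ in $H$, and $\mu_{ijl}:=1$ otherwise. Two vertices of $H$ have at most one common neighbor.

\begin{theorem}\label{thm:ternary}
Let $n\geq3$. A matrix $X\in\B_n^1$ is PSD if and only if it satisfies the $3\binom n2+n-|E(H)|$ inequalities
\begin{align}
nX_{ii}+\sum_{j\neq i}X_{ij}&\geq0&&\forall\, i\in[n],\label{eq:a}\\
3^n(X_{ii}+X_{jj}-2X_{ij})\pm\sum_{l=1}^n3^{l-1}(X_{il}-X_{jl})&\geq0&&\forall\, i<j,\label{eq:b}\\
\sum_{l\neq i,j}\mu_{ijl}\,(1+X_{ij}+X_{il}+X_{jl})&\geq0&&\forall\, i<j,\ ij\notin E(H).\label{eq:c}
\end{align}
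\end{theorem}
\begin{proof}
$(\Rightarrow)$: The inequalities~\eqref{eq:a} and~\eqref{eq:c} are nonnegative combinations of those in Proposition~\ref{prop:source}, and~\eqref{eq:b} are the kernel inequalities of $\e_i-\e_j$.

$(\Leftarrow)$: Let $r_i$ denote row $i$ of $X$. If $X_{ij}=1$ with $i\neq j$, then $X_{ii}+X_{jj}-2X_{ij}\leq0$. So Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:plus}
X_{ij}=1\ \Longrightarrow\ r_i=r_j.
\end{equation}
By~\eqref{eq:a}, no diagonal entry equals $-1$. If $X_{ii}=0$, then $r_i$ contains no entry $X_{ij}=1$, since~\eqref{eq:plus} would give $X_{ii}=X_{ji}=1$. In that case~\eqref{eq:a} forces $r_i=\zero$.

Suppose that $X_{ij}=-1$, so that $X_{ii}=X_{jj}=1$. We claim that $r_j=-r_i$. If one of $X_{il}$ and $X_{jl}$ equals $1$, then the other equals $-1$ by~\eqref{eq:plus}. Hence $X_{il}+X_{jl}\leq0$ for all $l$, with equality for $l\in\{i,j\}$. If $ij\notin E(H)$, then all terms in~\eqref{eq:c} are nonpositive. They must therefore vanish, and the claim holds.

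Now let $ij\in E(H)$, and assume that $X_{il}+X_{jl}<0$ for some $l\neq i,j$. By symmetry, let $X_{il}=-1$ and $X_{jl}\leq0$. If $il\notin E(H)$, the previous case gives $r_l=-r_i$ and hence $X_{lj}=1$, which is false. Thus $i$ is the common neighbor of $j$ and $l$, and $jl\notin E(H)$. In the inequality~\eqref{eq:c} for the pair $jl$, the term indexed by $i$ is at most $-4n$, and each of the other $n-3$ terms is at most $4$. This inequality is violated, and the contradiction proves the claim.

We have shown that $r_j=X_{ij}r_i$ whenever $X_{ij}\neq0$. Hence the condition $X_{ij}\neq0$ defines an equivalence relation on the indices of the nonzero rows. For $j,l$ in the class of $i$ we have $X_{jl}=X_{ij}X_{il}$. So $X$ is a direct sum of rank-one PSD blocks and a zero block.
\end{proof}

Let $p$ be the largest prime with $2(p^2+p+1)\leq n$, and let $H$ be the point--line incidence graph of the projective plane of order $p$, padded with isolated vertices. It has no cycles of length three or four, and it has $(p+1)(p^2+p+1)=(2^{-3/2}+o(1))n^{3/2}$ edges. As $2^{-3/2}>\frac13$, this gives the upper bound in Theorem~\ref{thm:main}(i).

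\begin{remark}
The saving is already visible at the orders considered computationally in~\cite{MPSS}. For $n=120$, Proposition~\ref{prop:source} uses $1{,}151{,}920$ inequalities, while Theorem~\ref{thm:ternary} with an edgeless graph $H$ uses $21{,}540$.
\end{remark}

\subsection{A matching lower bound}
A \emph{signed edge} $e$ is a pair $\{i,j\}\subseteq[n]$ together with a sign $s\in\{\pm1\}$. We put $E_e:=s(\e_i\e_j^\top+\e_j\e_i^\top)$ and write $\bar e$ for the same pair with the opposite sign. A \emph{wedge} is a set $\{e,f\}$ of two signed edges with exactly one common end. Its matrix $\I+E_e+E_f$ has determinant $-1$, so every description of $\PS_n^1$ must cut it off. Three signed edges on the three pairs of a triple form a \emph{positive} or \emph{negative triangle}, according to the product of their signs. Each triple carries four negative triangles, and each wedge lies in exactly one negative triangle.

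Given a valid inequality $\langle C,X\rangle\leq\delta$, we fix a signed edge $e$ that maximizes $\langle C,E_e\rangle$ and call it the \emph{center} of the inequality.

\begin{lemma}\label{lem:center}
Consider a valid inequality with center $e$.
\begin{enumerate}
\item[(a)] It cuts off at most three wedges that do not contain $e$.
\item[(b)] On any triple, the wedges that contain $e$ and are cut off lie in a single negative triangle.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the weight $c(f):=\langle C,E_f\rangle$ and put $\tau:=\delta-\tr(C)$. Then $c(\bar f)=-c(f)$, and a wedge is cut off exactly when its total weight exceeds $\tau$. Evaluating the inequality at PSD matrices $\I+\sum_fE_f$ shows that the total weight is at most $\tau$ for a single signed edge, for two disjoint signed edges, and for a positive triangle. In particular, both edges of a wedge that is cut off have positive weight.

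Moreover, four signed edges $f_1,\ldots,f_4$ that form a star $K_{1,4}$ have total weight at most $2\tau$. To see this, let $s_1,\ldots,s_4$ be their signs. Take the four vectors $x$ obtained from $(1,s_1,\ldots,s_4)$ by negating one of the last four entries. Place $xx^\top$ on the five vertices of the star and an identity block on the other indices. The average of these four matrices from $\PS_n^1$ is $\I+\frac12\sum_pE_{f_p}$.

(a) Let $e$ have ends $i$ and $j$, and let $\{f,g\}$ be a wedge that is cut off and does not contain $e$. By the maximality of $c(e)$, any two of $e,f,g$ have total weight above $\tau$. All three weights are positive, so their pairs are distinct, and no two of these pairs are disjoint. Thus $e,f,g$ form a triangle, or they all meet in $i$, or they all meet in $j$. We show that each of these three types occurs for at most one wedge. Note that each pair carries at most one signed edge of positive weight.

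Two wedges of the first type would lie on pairs $il,jl$ and $il',jl'$ with $l\neq l'$. Their total weight exceeds $2\tau$, although $il$ is disjoint from $jl'$ and $jl$ is disjoint from $il'$. This is impossible. If two wedges $\{f,g\}$ and $\{f',g'\}$ meet $e$ in the same end, with $g'\notin\{f,g\}$ say, then $e,g',f,g$ form a star of weight above $2\tau$. This is also impossible.

(b) Let $\{e,f\}$ be cut off, and let $\{e,f,g\}$ be its negative triangle. The other negative triangle through $e$ on this triple is $\{e,\bar f,\bar g\}$. The wedge $\{e,\bar f\}$ is not cut off, since $c(\bar f)<0$. Neither is $\{e,\bar g\}$, since the positive triangle $\{e,f,\bar g\}$ gives $c(e)+c(\bar g)\leq\tau-c(f)<\tau$.
\end{proof}

We also need a Tur\'an-type bound for integer weights, in the spirit of Bondy and Tuza~\cite{BoT}, that allows for exceptional triples.

\begin{lemma}\label{lem:turan}
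Let an integer $x_{ij}$ be given for each pair in $[n]$ and a number $t_T\geq0$ for each triple. Suppose that $x_{ij}+x_{il}+x_{jl}\leq1+t_T$ for all triples $T=\{i,j,l\}$. Then, for $3\leq m\leq n$,
\[
\sum_{i<j}x_{ij}\leq\frac{n(n-1)}{2(m-1)}+\frac{m-2}{n-2}\sum_Tt_T.
\]
\end{lemma}
\begin{proof}
We first prove the case $m=n$, that is, $\sum x_{ij}\leq n/2+\sum t_T$. For $n\in\{3,4\}$ it follows by adding up the hypotheses. Let $n\geq5$. We may assume that some $x_{ij}$ is positive, hence at least $1$. The pairs that meet $\{i,j\}$ then contribute at most
\[
x_{ij}+\sum_{l\neq i,j}\bigl(1-x_{ij}+t_{\{i,j,l\}}\bigr)\leq1+\sum_{l\neq i,j}t_{\{i,j,l\}},
\]
and we apply induction to $[n]\setminus\{i,j\}$. For general $m$, we average this bound over all $m$-subsets of $[n]$. A pair lies in a fraction $\frac{m(m-1)}{n(n-1)}$ of them, and a triple in $\frac{m-2}{n-2}$ times that fraction.
\end{proof}

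\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Fix a description of size $\rho_1(n)$. Let $a_{ij}$ be the number of its inequalities whose center lies on the pair $\{i,j\}$. Call a wedge \emph{stray} if it is cut off by an inequality whose center it does not contain, and let $t_T$ be the number of stray wedges on the triple $T$. Lemma~\ref{lem:center}(a) and Theorem~\ref{thm:ternary} give $\sum_Tt_T\leq3\rho_1(n)\leq\frac92n^2$.

For a negative triangle $\Delta$, let $t_\Delta$ count its stray wedges. Let $a_\Delta$ count the inequalities that cut off a wedge of $\Delta$ containing their center. All three wedges of $\Delta$ are cut off, and each signed edge of $\Delta$ lies in two of them. So $2a_\Delta+t_\Delta\geq3$, and hence $a_\Delta+t_\Delta\geq2$. We add this over the four negative triangles on $T=\{i,j,l\}$. By Lemma~\ref{lem:center}(b) no inequality is counted twice, and so
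\[
a_{ij}+a_{il}+a_{jl}+t_T\geq8.
\]
Lemma~\ref{lem:turan} therefore applies to $x_{ij}:=3-a_{ij}$. For $m=2+\lfloor\sqrt n/3\rfloor$, each of the two terms in its bound is at most $(\frac32+o(1))n^{3/2}$. We obtain $\rho_1(n)=\sum_{i<j}a_{ij}\geq3\binom n2-(3+o(1))n^{3/2}$.
\end{proof}

\section{Matrices with entries in $\{0,\pm1,\pm2\}$}\label{sec:two}
In this section we prove Theorem~\ref{thm:main}(ii). Obstructions of order ten do exist, but we show that each of them is detected by a kernel vector supported on nine indices.

\subsection{A characterization by kernel inequalities}
For matrices with constant diagonal $2$, the next lemma is known from the theory of unit forms, where the substitution in its proof is called an inflation, see~\cite{BJP}. We need to allow diagonal entries $1$ as well, so we include a proof. It uses Smith's theorem~\cite{Smi}, see also \cite[Section 3.1]{BH}. The connected graphs with largest eigenvalue $2$ are the extended Dynkin diagrams $\tilde A_m,\tilde D_m,\tilde E_6,\tilde E_7,\tilde E_8$, and every connected graph with a larger eigenvalue contains one of them as a subgraph.

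\begin{lemma}\label{lem:singular}
Let $M$ be a symmetric integer matrix of order $m\geq4$ with diagonal entries at most $2$. If all proper principal submatrices of $M$ are positive definite, then $M\succeq\zero$.
\end{lemma}
\begin{proof}
By interlacing, a counterexample $M$ has one negative and $m-1$ positive eigenvalues. The set $\{x\neq\zero:x^\top Mx\leq0\}$ is therefore the union of a convex set and its negative, and it misses every coordinate hyperplane. After changing the signs of some variables, we may assume that
\begin{equation}\label{eq:onesign}
x\neq\zero,\ x^\top Mx\leq0\ \Longrightarrow\ \text{the entries of $x$ are all positive or all negative.}
\end{equation}
Conversely,~\eqref{eq:onesign} implies that all proper principal submatrices are positive definite. A counterexample has diagonal entries in $\{1,2\}$ and all other entries in $\{0,\pm1\}$, so there are finitely many of order $m$. Among those that satisfy~\eqref{eq:onesign}, choose $M$ with $\tr(M^{-1})$ minimal.

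By Cramer's rule, $x=M^{-1}\e_j$ satisfies $x^\top Mx=x_j=(M^{-1})_{jj}<0$. So~\eqref{eq:onesign} shows that all entries of $M^{-1}$ are negative. Suppose that $M_{ij}=1$ for some $i\neq j$. Put $U:=\I-\e_i\e_j^\top$ and $M':=U^\top MU$. The only diagonal entry that can change is $M'_{jj}=M_{jj}+M_{ii}-2\leq2$. Since $U^{-1}=\I+\e_i\e_j^\top$ maps positive vectors to positive vectors, $M'$ is again a counterexample that satisfies~\eqref{eq:onesign}. However,
\[
\tr(M'^{-1})=\tr(M^{-1})+2(M^{-1})_{ij}+(M^{-1})_{jj}<\tr(M^{-1}).
\]
It follows that $M=D-A$, where $D$ is diagonal and $A$ is the adjacency matrix of a graph $G$. This graph is connected, as otherwise $M$ would be positive definite. The indicator vector $x$ of a cycle has $x^\top Mx\leq0$, so every cycle is spanning. Thus $G$ is a tree or a cycle.

Suppose that $D=2\I$. Then $G$ has an eigenvalue above $2$, so it is a tree. By Smith's theorem it has a proper subtree with eigenvalue $2$. This gives a singular proper principal submatrix, a contradiction.

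Hence $D_{ii}=1$ for some $i$. Every such $i$ is a leaf, since two neighbors $j,l$ would give a vector $2\e_i+\e_j+\e_l$ that violates~\eqref{eq:onesign}. So $G$ is a tree. It is not a path, because then $M$ would be its Laplacian plus a nonnegative diagonal matrix. The index $i$ is thus unique, since the indicator vector of the path between two such leaves would violate~\eqref{eq:onesign}. Let $i=i_1,\ldots,i_t$ be the path from $i$ to the nearest vertex of degree at least three, and let $j,l$ be two further neighbors of $i_t$. On these vertices the form of $M$ equals
\[
\sum_{s<t}(x_{i_s}-x_{i_{s+1}})^2+\tfrac12(x_{i_t}-2x_j)^2+\tfrac12(x_{i_t}-2x_l)^2.
\]
This form is PSD and singular. So its matrix is neither $M$ nor a proper principal submatrix of $M$, which is a contradiction.
\end{proof}

For each $A\in\B_9^2$ that is not positive definite, fix a nonzero vector $v_A\in\Z^9$ such that $Av_A=\zero$ if $A\succeq\zero$, and $v_A^\top Av_A<0$ otherwise. Let $V_n\subseteq\Z^n$ consist of the vectors obtained by placing some $v_A$ on some $9$-subset of $[n]$, with zeros elsewhere. Then $|V_n|\leq5^{45}\binom n9$, so the next result gives the upper bound in Theorem~\ref{thm:main}(ii).

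\begin{theorem}
Let $n\geq10$. A matrix $X\in\B_n^2$ is PSD if and only if it satisfies the kernel inequalities~\eqref{eq:kernel} for all $v\in V_n$.
\end{theorem}
\begin{proof}
$(\Rightarrow)$: This is part of Lemma~\ref{lem:kernel}.

$(\Leftarrow)$: By the choice of the vectors $v_A$, all principal submatrices of $X$ of order nine are PSD. Suppose that $X$ is not PSD, and let $M$ be a minimal principal submatrix that is not PSD. Then $M$ is nonsingular. Otherwise we could add a kernel vector to a vector $x$ with $x^\top Mx<0$ and create a zero entry, contrary to minimality. In particular, $M$ has no zero row. Since its principal submatrices of order two are PSD, its diagonal entries lie in $\{1,2\}$.

By Proposition~\ref{prop:ten}, $M$ has order ten. By Lemma~\ref{lem:singular}, one of its principal submatrices $A$ of order nine is singular. Let $v\in V_n$ be the vector $v_A$ placed on the indices of $A$. Then $v^\top Xv=0$, so $Xv=\zero$ by Lemma~\ref{lem:kernel}. This contradicts the nonsingularity of $M$.
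\end{proof}

\subsection{Optimality of the exponent}
Let $\Gamma$ be the tree on ten vertices that consists of three paths of lengths $1$, $2$ and $6$ with a common end. Deleting a leaf gives a path, the diagram $D_9$, or the diagram $\tilde E_8$. Hence $\Gamma$ has spectral radius above $2$, and its proper subtrees have spectral radius at most $2$. Write $A(G)$ for the adjacency matrix of a graph $G$. Trees have symmetric spectra, so $2\I+A(\Gamma)$ is not PSD, while $2\I+A(\Gamma')\succeq\zero$ for every proper subtree $\Gamma'$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
By monotonicity we may take $n=10q$, and we index the rows by $V(\Gamma)\times\Z_q$. Let $\Omega$ be the set of the $q^9$ maps $\phi:V(\Gamma)\to\Z_q$ whose values sum to zero. Write $a_\phi:=(a,\phi(a))$, let $G_\phi$ be the graph with the edges $a_\phi b_\phi$ for $ab\in E(\Gamma)$, and put $X_\phi:=2\I+A(G_\phi)$. None of these matrices is PSD. We verify the condition of Lemma~\ref{lem:hiding} for $\phi\neq\psi$. The set $S$ of vertices on which $\phi$ and $\psi$ differ has at least two elements.

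Suppose first that $S$ contains a vertex $a$ that is not a leaf, and let $b$ be a neighbor of $a$. Exchange the edges $a_\phi b_\phi$ and $a_\psi b_\psi$ between $G_\phi$ and $G_\psi$. In each new graph, the received edge is either isolated or a pendant edge at the copy of $b$. Since $a$ is not a leaf, every component is isomorphic to a proper subtree of $\Gamma$. The two new graphs thus give matrices in $\PS_n^2$ with sum $X_\phi+X_\psi$.

Otherwise $S$ consists of leaves. Take distinct $a,b\in S$, and note that $\phi$ and $\psi$ agree on their neighbors. Move the edge at $b_\phi$ from $G_\phi$ to $G_\psi$, and the edge at $a_\psi$ from $G_\psi$ to $G_\phi$. Let $Y$ and $Z$ be the matrices that arise in this way from $X_\phi$ and $X_\psi$, respectively. Then set, symmetrically,
\[
Y_{a_\phi a_\psi}:=2,\qquad Y_{b_\phi b_\psi}:=-2,\qquad Z_{a_\phi a_\psi}:=-2,\qquad Z_{b_\phi b_\psi}:=2.
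\]
We still have $Y+Z=X_\phi+X_\psi$. The matrix $Y$ is a direct sum of $2\I$, the block $\left(\begin{smallmatrix}2&-2\\-2&2\end{smallmatrix}\right)$, and the matrix $2\I+A(\Gamma-b)$ with the row and column of $a$ duplicated. So $Y\in\PS_n^2$, and by symmetry $Z\in\PS_n^2$.
\end{proof}

\section{Matrices with larger entries}\label{sec:three}
In this section we prove Theorem~\ref{thm:main}(iii). The upper bound follows by counting minimal obstructions. The lower bound needs two constructions, one that works for $k=3$ and one that gives the factor $k^2$ in the exponent.

\subsection{Counting the obstructions}
The count below uses the convergence argument for the perceptron algorithm~\cite{Nov}.

\begin{proposition}\label{prop:upper}
For all $k,n\geq1$ we have $\rho_k(n)\leq(2k+1)(2\Lambda)^n$, where $\Lambda:=(k+1)(2n)^{4k^2}$.
\end{proposition}
\begin{proof}
We first show that a matrix $A\in\PS_m^k$ with $m<n$ is the leading block of at most $\Lambda$ matrices in $\PS_{m+1}^k$. Fix vectors $a_1,\ldots,a_m$ with Gram matrix $A$. The new off-diagonal entries of an extension are the integers $a_i^\top y$ for some $y$ with $\|y\|^2\leq k$. Start with $y'=\zero$. As long as $|a_i^\top(y-y')|\geq\frac12$ for some $i$, add $\pm a_i/(2k)$ to $y'$, with the sign of $a_i^\top(y-y')$. Each step decreases $\|y-y'\|^2$ by
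\[
\frac{|a_i^\top(y-y')|}{k}-\frac{\|a_i\|^2}{4k^2}\geq\frac1{4k},
\]
so there are at most $4k^2$ steps. At the end, each $a_i^\top y$ is the integer nearest to $a_i^\top y'$. There are at most $(2m+1)^{4k^2}$ possible final vectors $y'$, and $k+1$ choices for the new diagonal entry. This proves the claim.

Now let $M\in\B_m^k$, $2\leq m\leq n$, be a matrix that is not PSD but whose proper principal submatrices are PSD. It is determined by its leading block of order $m-2$, two PSD extensions of that block, and the entry $M_{m-1,m}$. So there are at most $(2k+1)\Lambda^m$ such matrices, and this also holds for $m=1$. For each such $M$ and each $m$-subset of $[n]$, take one inequality $v^\top Xv\geq0$ that excludes $M$ on this subset. These inequalities describe $\PS_n^k$.
\end{proof}

\subsection{A factorial lower bound for $k=3$}
We construct a $3$-bounded form that depends on two permutations and is PSD exactly when they differ. The resulting hiding set has the same shape as the one for the all-different constraint in~\cite{KW}.

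\begin{proposition}\label{prop:three}
For all $m\geq1$ we have $\rho_3(4m+10)\geq m!$.
\end{proposition}
\begin{proof}
Let $L:=m+3$. We use the $4m+10$ variables $a_t,b_t,c_t$ for $t\in[L]$, $x_i$ for $i\in[m]$, and $z$. For permutations $\pi,\sigma$ of $[m]$, let $R\geq0$ be such that $R^2$ is the sum of the squares of the linear forms
\begin{gather*}
a_t-b_t,\quad a_t-c_t\quad(t\in[L]),\qquad b_t+c_t-a_{t-1}\quad(2\leq t\leq L),\\
x_i-b_{\pi(i)},\quad x_i-c_{\sigma(i)}\quad(i\in[m]).
\end{gather*}
Put $Q_{\pi,\sigma}:=R^2+3z^2-2za_L$. Each variable occurs in at most three of the linear forms, with coefficients $\pm1$, so $Q_{\pi,\sigma}$ is $3$-bounded. Also, $Q_{\pi,\pi}+Q_{\sigma,\sigma}=Q_{\pi,\sigma}+Q_{\sigma,\pi}$. The form $Q_{\pi,\pi}$ is negative at the point $a_t=b_t=c_t=2^{-t}$, $x_i=2^{-\pi(i)}$, $z=a_L/3$. By Lemma~\ref{lem:hiding} it remains to show that $Q_{\pi,\sigma}$ is PSD for $\pi\neq\sigma$.

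The expression $2a_u-a_{u-1}$ is the sum of the three linear forms in the first line with index $u$. For $s<t$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:chain}
|a_t-2^{s-t}a_s|=\Bigl|\sum_{u=s+1}^t2^{u-t-1}(2a_u-a_{u-1})\Bigr|\leq R\Bigl(3\sum_{j\geq1}4^{-j}\Bigr)^{1/2}=R.
\end{equation}
Choose $i$ with $\pi(i)\neq\sigma(i)$, and let $s<t$ be these two values. Then $a_s-a_t$ is a signed sum of four distinct linear forms from the list, so $|a_s-a_t|\leq2R$. From
\[
(1-2^{s-t})a_t=(a_t-2^{s-t}a_s)+2^{s-t}(a_s-a_t)
\]
we get $|a_t|\leq4R$. Since $t\leq L-3$, a second use of~\eqref{eq:chain} gives $|a_L|\leq R+|a_t|/8\leq\frac32R$. Hence $Q_{\pi,\sigma}\geq R^2-a_L^2/3\geq0$.
\end{proof}

\subsection{The dependence on $k$}
A permutation carries about $\log n$ bits per variable. To obtain order $k^2\log n$ bits, we use signed graphs whose degree is of order $k^2$ and whose spectral norm is of order $k$. They are supplied by the following theorem of Marcus, Spielman and Srivastava.

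\begin{proposition}[\cite{MSS}]\label{prop:mss}
For $d\geq2$, the edges of every $d$-regular bipartite graph can be given signs so that all eigenvalues of the signed adjacency matrix have absolute value at most $2\sqrt{d-1}$.
\end{proposition}

Fix $k\geq18$ and put
\[
h:=\lfloor k/2\rfloor-1,\qquad d:=\lfloor(h-3)^2/4\rfloor+1.
\]
Then $2\sqrt{d-1}\leq h-3$, and $d>k^2/64$ because $h-3\geq k/4$. For a large integer $r$, let $m:=2dr$ and $N:=m^2$. Replacing each vertex of $K_{d,d}$ by $r$ vertices and each edge by a perfect matching gives $(r!)^{d^2}$ distinct $d$-regular bipartite graphs on $[m]$. Sign each of them as in Proposition~\ref{prop:mss}, and let $\mathcal W$ be the resulting set of signed adjacency matrices.

For $\omega=(W_1,\ldots,W_m)\in\mathcal W^m$, let $A_\omega$ be the block tridiagonal matrix of order $N$ with diagonal blocks $h\I+W_s$ and with $-\I$ in the adjacent blocks. Since $h\I+W_s\succeq3\I$, we have $A_\omega\succeq\I$. The next lemma provides a single right-hand side that distinguishes many of these matrices.

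\begin{lemma}\label{lem:source}
If $r$ is large enough, there are $b\in\{0,1\}^N$ and $\Omega_0\subseteq\mathcal W^m$ with $|\Omega_0|\geq\frac12|\mathcal W|^m$ such that $(A_\omega-A_\eta)A_\omega^{-1}b\neq\zero$ for all distinct $\omega,\eta\in\Omega_0$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of nonzero vectors in $\{0,\pm1,\pm2\}^N$ with at most $2d$ nonzero entries, all in the same block. Then $|\mathcal R|\leq m(4m+1)^{2d}$, and $\mathcal R$ contains every nonzero row of every difference $A_\omega-A_\eta$.

Fix $\omega$ and a vector $w\in\mathcal R$ supported on block $t$. Reversing the order of the blocks if necessary, we assume $t\leq m/2$. Let $g:=A_\omega^{-1}w$ have blocks $g_1,\ldots,g_m$, and put $g_{m+1}:=\zero$. We have $g_t\neq\zero$ because $w^\top g>0$. Moreover,
\[
g_{s-1}=(h\I+W_s)g_s-g_{s+1}\qquad(t<s\leq m).
\]
By downward induction, $\|g_{s-1}\|\geq3\|g_s\|-\|g_{s+1}\|\geq2\|g_s\|$ for these $s$. If $g_s=\zero$ for some $s$ with $t<s\leq m$, then also $g_{s+1}=\zero$, and the recurrence gives $g_t=\zero$. So $g_t,\ldots,g_m$ are all nonzero.

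With $\ell:=\lceil\log_2m\rceil$, we obtain $\|g_{s+\ell}\|_\infty\leq2^{-\ell}\sqrt m\,\|g_s\|_\infty\leq\frac12\|g_s\|_\infty$ for $t\leq s\leq m-\ell$. Select an entry of largest absolute value from each of $g_t,g_{t+\ell},g_{t+2\ell},\ldots$. This gives at least $m/(2\ell)$ nonzero numbers, each at most half the previous one in absolute value. Their subset sums are distinct. For a uniformly random $b\in\{0,1\}^N$, conditioning on the other coordinates thus shows that $w^\top A_\omega^{-1}b=g^\top b$ vanishes with probability at most $2^{-m/(2\ell)}$.

Call $\omega$ \emph{good} for $b$ if $w^\top A_\omega^{-1}b\neq0$ for all $w\in\mathcal R$. For large $r$ we have $|\mathcal R|\,2^{-m/(2\ell)}\leq\frac12$, so each $\omega$ is good with probability at least $\frac12$. Hence at least half of all $\omega$ are good for some $b$, and we let $\Omega_0$ consist of these.
\end{proof}

We also need to shift one diagonal coefficient by an almost arbitrary real number while keeping all entries integer and bounded. A continued fraction expansion achieves this with additional variables.

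\begin{lemma}\label{lem:tune}
Let $K\geq4$ and $L\geq0$ be integers, and let $\alpha\in[K/2,K]$. There are a $(K+1)$-bounded form $q(y,z)$ in $y\in\R$ and $z\in\R^{5L}$, and a number $s\in[\alpha,\alpha+K^{1-L}]$, such that $\min_zq(y,z)=sy^2$ for all $y$.
\end{lemma}
\begin{proof}
For $L=0$, take $q=Ky^2$. For $L\geq1$, choose $\theta\in\frac1K\Z$ with $\frac1K\leq\theta-\alpha\leq\frac2K$. Then $\alpha':=1/(\theta-\alpha)$ lies in $[K/2,K]$. Let $q'(y',z')$ and $s'$ be given by induction for $\alpha'$ and $L-1$. Write $\theta=a-p/K$ with integers $a=\lceil\theta\rceil\leq K+1$ and $0\leq p<K$. By Lagrange's four-square theorem, $p=p_1^2+\cdots+p_4^2$ with integers $p_i$. The form
\[
q:=ay^2+\sum_{i=1}^4(Ku_i^2-2p_iyu_i)-2yy'+q'(y',z')
\]
is $(K+1)$-bounded. Its minimum over $z=(u_1,\ldots,u_4,y',z')$ is $sy^2$, where $s=\theta-1/s'$. Finally,
\[
0\leq s-\alpha=\frac{s'-\alpha'}{s'\alpha'}\leq\frac4{K^2}\,K^{2-L}\leq K^{1-L}.\qedhere
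\]
\end{proof}

\begin{proposition}\label{prop:large}
For $k\geq18$ and all large $r$ we have $\rho_k(21N+6)\geq(r!)^{d^2m}/(4k^{2N})$.
\end{proposition}
\begin{proof}
Take $b$ and $\Omega_0$ from Lemma~\ref{lem:source}. For $\omega,\eta\in\Omega_0$, define
\[
F_\omega(y,x):=x^\top A_\omega x+(y-b^\top x)^2,\qquad
\gamma(\omega,\eta):=\min_{x\in\R^N}\bigl(F_\omega(1,x)+F_\eta(1,x)\bigr).
\]
Each $F_\omega$ is positive definite and $(h+1)$-bounded, so $F_\omega+F_\eta$ is $k$-bounded. With $P:=A_\omega+A_\eta+2bb^\top$ we have $\gamma(\omega,\eta)=2-4b^\top P^{-1}b$. Hadamard's inequality gives $\det P\leq k^N$. So $\gamma(\omega,\eta)$ is a fraction in $(0,2]$ with denominator at most $k^N$. There are at most $2k^{2N}$ such fractions, and distinct ones differ by at least $\varepsilon:=k^{-2N}$. By the pigeonhole principle, $\gamma(\omega,\omega)$ has a constant value $\gamma$ on a set $\Omega\subseteq\Omega_0$ with
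\[
|\Omega|\geq\frac{|\Omega_0|}{2k^{2N}}\geq\frac{(r!)^{d^2m}}{4k^{2N}}.
\]

For $\omega\in\Omega$, the function $F_\omega(1,\cdot)$ attains its minimum $\gamma/2$ only at the solution of $(A_\omega+bb^\top)x=b$, which is
\[
x_\omega=\frac{A_\omega^{-1}b}{1+b^\top A_\omega^{-1}b}.
\]
If $x_\omega=x_\eta$, then $(A_\omega-A_\eta)x_\omega=\zero$, and Lemma~\ref{lem:source} gives $\omega=\eta$. For distinct $\omega,\eta\in\Omega$ we therefore have $\gamma(\omega,\eta)>\gamma$, and hence
\begin{equation}\label{eq:gap}
\gamma(\omega,\eta)\geq\gamma+\varepsilon.
\end{equation}

Apply Lemma~\ref{lem:tune} with $K=k-1$, $L=4N+1$ and $\alpha=K-\gamma-\varepsilon$. Since $K^{-4N}<\varepsilon$, the resulting number $s$ satisfies $-\gamma-\varepsilon\leq s-K<-\gamma$. Define
\[
Q_{\omega,\eta}(y,x,z):=F_\omega(y,x)+F_\eta(y,x)+q(y,z)-Ky^2.
\]
This form has $1+N+5L=21N+6$ variables. The forms $F_\omega+F_\eta$ and $q$ are $k$-bounded and share only the variable $y$. The coefficient of $y^2$ in $Q_{\omega,\eta}$ lies between $2-K$ and $3$, so $Q_{\omega,\eta}$ is $k$-bounded as well. Its minimum over $x$ and $z$ equals $(\gamma(\omega,\eta)+s-K)y^2$. Thus $Q_{\omega,\omega}$ is not PSD for $\omega\in\Omega$, whereas $Q_{\omega,\eta}$ is PSD for distinct $\omega,\eta\in\Omega$ by~\eqref{eq:gap}. Since $Q_{\omega,\omega}+Q_{\eta,\eta}=2Q_{\omega,\eta}$, Lemma~\ref{lem:hiding} completes the proof.
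\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Proposition~\ref{prop:upper} gives $\rho_k(n)\leq n^{(4k^2+o(1))n}$. For $3\leq k\leq17$, Proposition~\ref{prop:three} and monotonicity give $\rho_k(n)\geq n^{(1/4-o(1))n}$.

For $k\geq18$, choose $r$ maximal with $21N+6\leq n$. Then $N=(1+o(1))n/21$ and $\log r=(\frac12+o(1))\log n$. Since $d^2mr=dN/2$, Proposition~\ref{prop:large} and Stirling's formula give
\[
\log\rho_k(n)\geq(1-o(1))\,\frac{dN}{2}\log r-O(N\log k)=\Bigl(\frac d{84}-o(1)\Bigr)n\log n.
\]
Here $d/84>k^2/5376$. The constant $c=1/6000$ therefore works in both ranges of $k$.
\end{proof}

\end{document}
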